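# Sharp Generalization Error Bounds for an SGD Family via a Multiscale Gaussian Approximation Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian models of stochastic gradient descent (SGD) yield generalization bounds, but non-Gaussian gradient noise can carry information about the sample that a mean and a covariance do not reveal. For the $\mathcal U$-SGD family, which has bounded noise and locally quadratic dynamics, Chen, Mo and Yang gave a bound of order $(1+\sqrt{\log(p\sqrt n)})/\sqrt n$, where $n$ is the sample size and $p$ the dimension. Its constants involve the inverse covariance of the iterates. For bounded Lipschitz losses, we remove this logarithm and the inverse covariance from the cost of Gaussian approximation. We replace them by two spectral quantities with no explicit dependence on $p$, and we allow martingale noise. We also prove that these quantities are optimal. Suppose that $n\ge p$ and that the mean and total predictable covariance of the output are fixed in advance. For every positive definite covariance, we determine the worst expected generalization error over the family and over Lipschitz losses, up to universal constants.

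**Keywords:** stochastic gradient descent, Gaussian approximation, PAC-Bayes, generalization error.

## 1 Introduction

Near a minimizer, SGD with a small step size produces an approximately Gaussian parameter distribution. PAC-Bayes theory [2] bounds the generalization error of a Gaussian distribution through its mean and covariance. To apply such a bound to SGD, one must also control the generalization error that the approximation misses.

Chen, Mo and Yang [1] pursued this approach for the $\mathcal U$-SGD family. Their main bound has order $(1+\sqrt{\log(p\sqrt n)})/\sqrt n$. At confidence $1-\delta$, its approximation term carries the factor
$$\delta^{-1/2}\alpha^2\Gamma\operatorname{tr}(\Sigma^{-1})/\mu .$$
Here $\alpha$ is the step size, $\Gamma$ bounds third moments of the noise, $\Sigma$ is the parameter covariance, and $\mu$ is the least Hessian eigenvalue. This factor deteriorates whenever one direction has little noise.

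We compare SGD with its Gaussian approximation at all smoothing scales. Our contributions are as follows.

- **A spectral upper bound.** For $G$-Lipschitz losses in $[0,1]$, Theorem 1 bounds the error by $O(((1+GB)\sqrt\kappa+GA)/\sqrt n)$. Here $\kappa$ is the Gaussian PAC-Bayes complexity, including $\log(1/\delta)$. For independent noise of norm at most $U$, one may take
$$A=\sum_j\min\{\alpha U,\sqrt{\lambda_j(\Sigma)}\},\qquad B^2=\sum_j\min\{\alpha^2U^2,\lambda_j(\Sigma)\}.$$
The theorem also covers martingale noise, singular Hessians and varying step sizes.
- **Optimality for every covariance.** Fix the output mean and a positive definite covariance, and let $n\ge p$. The worst expected error over $G$-Lipschitz losses and independent noise has order $GA/\sqrt n$. Martingale noise with fixed total predictable covariance adds exactly one log-determinant term (Theorem 2).
- **Non-quadratic objectives.** Proposition 2 gives a dimension-dependent version for smooth, strongly convex objectives with Lipschitz Hessian. It assumes bounded, Lipschitz noise and initialization near the minimizer.

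## 2 Related Works

**Generalization of SGD.** Stability [3, 4] and localized covers [5] give bounds that are uniform in time, with rate $1/n$ for stability under strong convexity. These arguments use the mini-batch structure of the noise. The noise of a $\mathcal U$-SGD may depend on the sample in any way, and Theorem 2 excludes a $1/n$ rate for the family.

**Transport and information.** Amit et al. [6] derive Wasserstein PAC-Bayes bounds from a Lipschitz constant of the squared generalization gap. Lugosi and Neu [7] use relative entropy smoothed at one scale and obtain bounds of the form $W_2\sqrt{p/n}$ for very smooth losses.

The closest predecessors of our Lemma 2 are Miyaguchi [8], who integrates PAC-Bayes estimates along a flow, and Chu and Raginsky [9], who chain in Wasserstein space. We use their idea with a particular path: the heat-flow interpolation of Otto and Villani [10], followed by a geodesic [11]. Integrals of information over scales also appear in recent work on majorizing measures [12, 13].

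**Gaussian approximation.** Stationary approximations for SGD are proved in [14–16], with the optimal step-size order in [15, 16]. These results bound a Wasserstein distance, which does not by itself decrease with $n$. Sharp bounds for independent sums are given in [17, 18], and martingale bounds in [19–21].

Even when such a distance is combined with a bound of the form $W_2\sqrt{p/n}$, the resulting coefficient is $\sqrt p\,B$. Ours is $A+B$. For fixed total predictable covariance it is never larger in order, and it can be smaller by a factor $\sqrt p$.

Central limit estimates are tools in this paper, and we claim no priority for their scalar rates. Proposition 1(3) uses the coupling of Eldan, Mikulincer and Zhai [17]. Lemma 4 uses state-dependent skewness, in the spirit of the examples in [21, 22].

## 3 Preliminaries

### 3.1 Notation

The sample $S=(z_1,\dots,z_n)$ is i.i.d. The loss $\ell(\theta,z)$ is jointly measurable, integrable in $z$, and $G$-Lipschitz in $\theta\in\mathbb R^p$ for the Euclidean norm $|\cdot|$. Write
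$$\Delta(\theta)=\mathbb E_z\ell(\theta,z)-\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \Delta(P)=\int\Delta\,dP.$$
For a law $P$ with finite second moments, $\hat P$ is the Gaussian law with the same mean and covariance.

Fix $\delta\in(0,1)$ and a prior $Q_0=N(m_0,\Sigma_0)$, with $\Sigma_0\succ0$, independently of $S$. Set
$$\Lambda=\log(4/\delta),\qquad \kappa(\rho)=D_{\rm KL}(\rho\|Q_0)+\Lambda .$$
The constants $c,C$ and those in $\asymp$ are universal. The vector $Z$ is an independent standard Gaussian.

### 3.2 The $\mathcal U$-SGD family

**Definition 1.** A $\mathcal U$-SGD is a recursion
$$\theta_t=\theta_{t-1}-\alpha_t\big(H_S(\theta_{t-1}-\theta_S^*)+\bar u_t+u_t\big),\qquad 1\le t\le T. \tag{1}$$
The quantities $\theta_0,\theta_S^*,H_S,\bar u_t$ and $\alpha_t>0$ are determined by $S$, and $0\preceq\alpha_tH_S\preceq2I$. Given $S$, the $u_t$ are martingale differences for a filtration $(\mathcal F_t)$, with $|u_t|\le U$. Their law may depend arbitrarily on $S$.

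The proofs in [1] treat independent noise, whose means can be absorbed into $\bar u_t$. As there, the dynamics are linearized while $\ell$ is a general function. We impose no relation between $H_S$ and $\ell$, so the evaluation loss may differ from the training objective.

Let $P$ be the law of $\theta_T$ given $S$, with mean $m$ and covariance $\Sigma$. Then
$$\theta_T-m=\sum_{t=1}^TX_t,\qquad X_t=-\alpha_t\prod_{k=t+1}^T(I-\alpha_kH_S)u_t,\qquad |X_t|\le b:=U\max_t\alpha_t .$$
Put $V_t=\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}]$. Choose a matrix $\bar\Sigma$, determined by $S$, such that $\sum_tV_t\preceq\bar\Sigma$ almost surely. Let $\lambda_j$ be its eigenvalues and $D=\bar\Sigma-\Sigma\succeq0$.

We call the noise *regular* if $\sum_tV_t$ is determined by $S$. In that case we take $\bar\Sigma=\Sigma$ and $D=0$. Noise that is independent given $S$ is regular. Define
$$\begin{gathered}A=\sum_j\min\{b,\sqrt{\lambda_j}\}+\operatorname{tr}(D^{1/2}),\\ B=b\sqrt{\log\det(I+\bar\Sigma/b^2)}+\sqrt{\operatorname{tr}D},\qquad B_0=\Big(\sum_j\min\{b^2,\lambda_j\}\Big)^{1/2}.\end{gathered}\tag{2}$$

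### 3.3 Smoothed relative entropy

For laws $P,Q$ with finite second moments, let
$$K_{P,Q}(s)=D_{\rm KL}\big(P*N(0,sI)\,\|\,Q*N(0,sI)\big),\qquad J(P,Q)=\int_0^\infty K_{P,Q}(\sigma^2)\,d\sigma .$$
Joint convexity of relative entropy gives
$$K_{P,Q}(s)\le W_2^2(P,Q)/(2s). \tag{3}$$
Let $X\sim P$ have covariance $\Sigma$, and let $\mathcal I(s)$ be the mutual information between $X$ and $X+\sqrt sZ$. Then
$$K_{P,\hat P}(s)=\tfrac12\log\det(I+\Sigma/s)-\mathcal I(s). \tag{4}$$
Since $\mathcal I$ is nonincreasing, for $0<\sigma\le r$ we obtain
$$K_{P,\hat P}(\sigma^2)\le K_{P,\hat P}(r^2)+\sum_j\min\Big\{\log\frac r\sigma,\ \frac12\log\Big(1+\frac{\lambda_j(\Sigma)}{\sigma^2}\Big)\Big\}. \tag{5}$$
Finally, if $\hat P$ and $Q$ are nondegenerate Gaussians, their log-density ratio is quadratic. Hence
$$D_{\rm KL}(P\|Q)=D_{\rm KL}(P\|\hat P)+D_{\rm KL}(\hat P\|Q). \tag{6}$$

## 4 Generalization Error Bound via Multiscale Gaussian Approximation

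### 4.1 Gaussian approximation

We first measure how far the output is from Gaussian at each scale. All proofs are in Appendix A.

**Proposition 1.** *Let $P$ be the output law of a $\mathcal U$-SGD, and put $d(s)=\sum_j\lambda_j/(\lambda_j+s)$.*

*(1) For $s\ge b^2$,*
$$K_{P,\hat P}(s)\le\frac{3b^2}{2s}d(s)+\frac12\log\det(I+D/s).$$

*(2) $J(P,\hat P)\le5A$.*

*(3) $W_2(P,\hat P)\le4B$. For independent noise, $W_2(P,\hat P)\le4B_0$.*

### 4.2 From approximation to generalization

The argument in [1] bounds a multivariate Wasserstein distance by marginal distances, and applies a pointwise Chebyshev estimate to $\sup_\theta|\nabla\Delta(\theta)|$. Neither step is valid in general, and we use neither. We only need averages of the gradient.

**Lemma 1.** *With probability at least $1-\delta$, every law $\rho$ with $\kappa(\rho)<\infty$ satisfies*
$$\int|\nabla\Delta|^2d\rho\le24G^2\kappa(\rho)/n .$$
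*If $\ell\in[0,1]$, then on the same event $\Delta(\rho)^2\le\kappa(\rho)/n$.*

**Lemma 2.** *On the event of Lemma 1, for every $P$ with finite second moments and each $Q\in\{\hat P,Q_0\}$ with $\kappa(Q)<\infty$,*
$$|\Delta(P)-\Delta(Q)|\le\frac G{\sqrt n}\Big(12J(P,Q)+7W_2(P,Q)\sqrt{\kappa(Q)}\Big).$$

Lemma 2 applies to discrete $P$, for which the unsmoothed divergence is infinite. The Gaussian part of $J$ has a closed form.

**Lemma 3.** *If $P$ has mean $m$ and covariance $\Sigma$, possibly singular, then $J(P,Q_0)=J(P,\hat P)+\frac\pi4\mathcal E$, where*
$$\mathcal E=|\Sigma_0^{-1/4}(m-m_0)|^2+\|\Sigma_0^{-1/4}(\Sigma^{1/2}-\Sigma_0^{1/2})\|_F^2 .$$

### 4.3 Main result

**Theorem 1.** *Let $\ell$ be $G$-Lipschitz with values in $[0,1]$. With probability at least $1-\delta$ over $S$, simultaneously for all members of the $\mathcal U$-SGD family and all horizons,*
$$|\Delta(P)|\le\frac{(1+28GB)\sqrt{\kappa(\hat P)}+60GA}{\sqrt n}, \tag{7}$$
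$$|\Delta(P)|\le\frac{\big(1+28GB+7GW_2(\hat P,Q_0)\big)\sqrt\Lambda+60GA+10G\mathcal E}{\sqrt n}. \tag{8}$$
*For independent noise, $B$ may be replaced by $B_0$.*

Bound (7) keeps the Gaussian complexity used in [1]. Bound (8) remains finite when $\Sigma$ is singular. Both pass to $T=\infty$ whenever $P$ converges in $W_2$ and $b,\bar\Sigma$ converge.

For a comparison with [1], take regular noise, a constant step $\alpha$, and $\mu I\preceq H_S\preceq I/\alpha$ with $\mu>0$. Put $N=1/(\alpha\mu)$. Then $\operatorname{tr}\Sigma\le b^2\sum_{k\ge0}(1-1/N)^{2k}\le b^2N$. By concavity, uniformly in $T$,
$$A\le\alpha U\min\{p,\sqrt{pN}\},\quad B\le\alpha U\sqrt{p\log(1+N/p)},\quad B_0\le\alpha U\sqrt{\min\{p,N\}}. \tag{9}$$
On the other hand, $\operatorname{tr}(\Sigma^{-1})\ge p^2/\operatorname{tr}\Sigma$. With the value $\Gamma=U^3$ supplied by the noise bound, the factor $\alpha^2\Gamma\operatorname{tr}(\Sigma^{-1})/\mu$ of [1] is therefore at least $\alpha Up^2$.

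Spectral decay removes the dimension from (9). If $\lambda_j\le b^2Nj^{-\gamma}$ with $\gamma>2$, splitting the sums at $j=N^{1/\gamma}$ gives $A+B\le C_\gamma\alpha UN^{1/\gamma}$ for every $p$.

## 5 Optimality of the Bound

We now fix the mean and covariance of the output in advance. Its Gaussian approximation is then independent of $S$ and has expected generalization error zero. Any remaining expected error is due to non-Gaussianity.

Let $R_{\rm reg}(\Sigma,b)$ be the supremum of $\mathbb E_S\Delta(P)$ over all data distributions, all $G$-Lipschitz losses, and all $\mathcal U$-SGDs with regular noise and $U\max_t\alpha_t\le b$ whose output has mean zero and covariance $\Sigma$ for every $S$. Define $R_{\rm ind}(\Sigma,b)$ in the same way for independent noise. For regular noise we need a scalar construction.

**Lemma 4.** *There is a universal $q_0\ge2$ with the following property. For each integer $q\ge q_0$, there are a 1-Lipschitz function $f_q$ and two real martingales $M^\pm$, started at zero, with increments bounded by $2$ and conditional variances $1$, such that*
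$$\mathbb Ef_q(M_q^+)-\mathbb Ef_q(M_q^-)\ge c\sqrt{\log q}.$$

**Theorem 2.** *For every $\Sigma\succ0$ with eigenvalues $\lambda_j$, every $b>0$, and every $n\ge p$,*
$$R_{\rm ind}(\Sigma,b)\asymp\frac G{\sqrt n}\sum_j\min\{b,\sqrt{\lambda_j}\},$$
$$R_{\rm reg}(\Sigma,b)\asymp\frac G{\sqrt n}\Big(\sum_j\min\{b,\sqrt{\lambda_j}\}+b\sqrt{\log\det(I+\Sigma/b^2)}\Big).$$
*The lower bounds need at most $1+8\operatorname{tr}\Sigma/b^2$ iterations.*

The same constructions apply when the Hessian is nondegenerate.

**Corollary 1.** *Let $N=1/(\alpha\mu)\ge2$ and $n\ge p$. Consider the $\mathcal U$-SGDs with constant step $\alpha$, noise bound $U$ and $\mu I\preceq H_S\preceq I/\alpha$ whose output mean and covariance do not depend on $S$. Their worst expected error over data distributions and $G$-Lipschitz losses is, up to universal constants,*
$$\frac{G\alpha U}{\sqrt n}\min\{p,\sqrt{pN}\}\quad\text{for independent noise},$$
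$$\frac{G\alpha U}{\sqrt n}\Big(\min\{p,\sqrt{pN}\}+\sqrt{p\log(1+N/p)}\Big)\quad\text{for regular noise}.$$
*If $GU\le2\mu$, the same holds with losses restricted to $[0,1]$.*

For $GU=2\mu$, $N=2$ and $p=n$, the expected error can thus be bounded away from zero while $\hat P=Q_0$. Consequently, the constants in a bound of order $\sqrt{\log(p\sqrt n)/n}$ for the whole family must grow polynomially with $p$.

## 6 Non-Quadratic Objectives

Consider the recursion
$$\theta_t=\theta_{t-1}-\alpha\big(\nabla F_S(\theta_{t-1})+u(\theta_{t-1},\zeta_t)\big),$$
where, given $S$, the $\zeta_t$ are i.i.d., for example mini-batches. Assume that $\mu I\preceq\nabla^2F_S\preceq I/\alpha$ with $\mu>0$, and that $\nabla^2F_S$ is $L_H$-Lipschitz in operator norm. Let $\theta_S^*$ be the minimizer. Assume also that, for all $\theta,\theta'$,
$$\mathbb Eu(\theta,\zeta)=0,\qquad |u(\theta,\zeta)|\le U,\qquad \mathbb E|u(\theta,\zeta)-u(\theta',\zeta)|^2\le L_u^2|\theta-\theta'|^2 .$$

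**Proposition 2.** *Under these assumptions, suppose that $|\theta_0-\theta_S^*|^2\le4\alpha U^2/\mu$. On the event of Lemma 1, for every $T$, the law $P$ of $\theta_T$ satisfies*
$$|\Delta(P)-\Delta(\hat P)|\le100\,G\alpha U\Big(\sqrt p+\frac{L_u}\mu+\frac{L_HU}{\mu^2}\Big)\sqrt{\frac{p+\kappa(\hat P)}n}.$$

## 7 Conclusion

For Lipschitz losses, the cost of replacing a $\mathcal U$-SGD by its Gaussian approximation is controlled by the spectral quantities (2). For regular noise, fixed mean and covariance, and $n\ge p$, they give the exact order of the worst expected error. The lower bounds use noise designed from the sample and an evaluation loss distinct from the quadratic objective. They describe the family as a whole, and ordinary mini-batch noise may do better.

## Appendix A. Proofs

### Proof of Proposition 1

*Proof.* Fix $S$. Write $M_t=\sum_{k\le t}X_k$, $M=M_T$ and $K=K_{P,\hat P}$.

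**(1):** Let $s\ge b^2$, $Y=M+\sqrt sZ$, and $R_t=sI+\bar\Sigma-\sum_{k\le t}V_k\succeq sI$. For $y\in\mathbb R^p$, define
$$a_t(y)=R_{t-1}^{-1}(y-M_{t-1}),\qquad \psi_t(y)=\log\int e^{\langle x,a_t(y)\rangle}\nu_t(dx),$$
where $\nu_t$ is the conditional law of $X_t$ given $\mathcal F_{t-1}$. For fixed $y$, the variable $\exp\sum_t(\langle X_t,a_t(y)\rangle-\psi_t(y))$ has mean one. Apply the Donsker–Varadhan inequality to the joint law of the trajectory and $Y$, relative to the product of their laws. This gives
$$\mathcal I(s)\ge\sum_t\mathbb E\big[\langle X_t,a_t(Y)\rangle-\psi_t(Y)\big]. \tag{10}$$

Fix $t$ and abbreviate $R=R_{t-1}$, $V=V_t$. Martingale orthogonality gives
$$\mathbb E[\langle X_t,a_t(Y)\rangle\mid\mathcal F_{t-1}]=\operatorname{tr}(R^{-1}V).$$
For $|x|\le1$ we have $e^x\le1+x+\frac12(1+|x|/2)x^2$. Also, $sI+\sum_{k\ge t}V_k\preceq R$. The associated exponential supermartingale therefore shows that, whenever $b|a|\le1$,
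$$\mathbb E[e^{\langle a,Y-M_{t-1}\rangle}\mid\mathcal F_{t-1}]\le\exp\big(\tfrac12(1+b|a|/2)\,a^\top Ra\big).$$
Take $a=R^{-1}x$ with $|x|\le b$. Then $\eta=b|a|\le1$ and $v=x^\top R^{-1}x\le\eta$. The exponent is at most $3\eta/4$, so the right side is at most $1+v/2+\eta^2$. Integrating against $\nu_t$ and using Jensen's inequality, we obtain
$$\mathbb E[\psi_t(Y)\mid\mathcal F_{t-1}]\le\tfrac12\operatorname{tr}(R^{-1}V)+b^2\operatorname{tr}(R^{-2}V).$$

Since $V\preceq b^2I\preceq sI$, we have $R\succeq2V$. The inequality $-\log(1-x)\le x+x^2$ on $[0,1/2]$ yields
$$\log\det R_{t-1}-\log\det R_t\le\operatorname{tr}(R^{-1}V)+b^2\operatorname{tr}(R^{-2}V).$$
Convexity of $R\mapsto\operatorname{tr}R^{-1}$ gives $\operatorname{tr}(R^{-2}V)\le\operatorname{tr}R_t^{-1}-\operatorname{tr}R_{t-1}^{-1}$. Substituting these estimates in (10) and telescoping,
$$\mathcal I(s)\ge\tfrac12\mathbb E\log\frac{\det R_0}{\det R_T}-\tfrac32b^2\,\mathbb E\big(\operatorname{tr}R_T^{-1}-\operatorname{tr}R_0^{-1}\big).$$
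The last difference is at most $d(s)/s$. By concavity, $\mathbb E\log\det R_T\le\log\det(sI+D)$. The claim follows from (4) and $\Sigma\preceq\bar\Sigma$.

**(2):** Use part (1) for $\sigma\ge b$, and (5) with $r=b$ for $\sigma<b$. Recall that
$$\int_0^b\log(b/\sigma)\,d\sigma=b,\qquad\int_0^\infty\log(1+x/\sigma^2)\,d\sigma=\pi\sqrt x. \tag{11}$$
Both $d(\sigma^2)$ and $\log\det(I+D/\sigma^2)$ are nonincreasing. Hence
$$J(P,\hat P)\le3b\,d(b^2)+\frac\pi2\sum_j\min\{b,\sqrt{\lambda_j}\}+\frac\pi2\operatorname{tr}(D^{1/2}).$$
This is at most $5A$, because $bx/(x+b^2)\le\min\{b,\sqrt x\}$.

**(3):** First let $D=0$. Observe the process $\tau M+w_\tau$, where $w$ is an independent Brownian motion. Let $m_\tau$ and $\Gamma_\tau$ be the conditional mean and covariance of $M$ given the observations up to time $\tau$. The filtering equation and the information–MMSE identity [23] state that
$$m_\tau=\int_0^\tau\Gamma_r\,d\tilde w_r,\qquad \mathcal I(1/\tau)=\frac12\int_0^\tau\mathbb E\operatorname{tr}\Gamma_r\,dr,$$
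where $\tilde w$ is the innovation Brownian motion. By the Itô isometry, $\frac d{dr}\mathbb E\operatorname{tr}\Gamma_r=-\mathbb E\operatorname{tr}\Gamma_r^2$.

The best linear estimator has error covariance $C_r=\Sigma(I+r\Sigma)^{-1}$. Thus $E_r=C_r-\mathbb E\Gamma_r\succeq0$. Put $e(r)=\operatorname{tr}E_r$. By (4), $K(1/\tau)=\frac12\int_0^\tau e(r)\,dr$. Since $C_r'=-C_r^2$ and $C_r\preceq I/r$,
$$\mathbb E\|\Gamma_r-C_r\|_F^2=e'(r)+2\operatorname{tr}(C_rE_r)\le e'(r)+2e(r)/r .$$

Take $\tau=b^{-2}$ and $g=\int_0^\tau C_r\,d\tilde w_r+C_\tau^{1/2}Z$, so that $g\sim N(0,\Sigma)$. The residual $M-m_\tau$ is orthogonal to square-integrable functions of the observations. Using $e(0)=0$, integration by parts and part (1),
$$\begin{aligned}\mathbb E|M-g|^2&\le2\operatorname{tr}C_\tau+2\int_0^\tau\frac{e(r)}r\,dr\\&=2b^2d(b^2)+4b^2K(b^2)+4\int_{b^2}^\infty K(s)\,ds\\&\le8b^2d(b^2)+6b^2\log\det(I+\Sigma/b^2)\\&\le14b^2\log\det(I+\Sigma/b^2).\end{aligned}$$

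For general $D$, we use the classical device of elongating the martingale (see [21]). Append $k$ increments $(\bar\Sigma-\sum_tV_t)^{1/2}\varepsilon_i/\sqrt k$, where the $\varepsilon_i$ are independent uniform sign vectors. For large $k$ their norms are at most $b$. The total predictable covariance becomes $\bar\Sigma$, and the endpoint moves by $\sqrt{\operatorname{tr}D}$ in $L^2$. Also $W_2(N(0,\bar\Sigma),N(0,\Sigma))\le\sqrt{\operatorname{tr}D}$. The triangle inequality gives $W_2(P,\hat P)\le4B$.

For independent summands, with independent copies $X_t'$, Theorem 2.1 of [18] states, in an eigenbasis of $\Sigma$, that
$$W_2^2(P,\hat P)\le2\sum_{j:\lambda_j>0}\min\Big\{\lambda_j,\ \lambda_j^{-1}\sum_t\mathbb E\big[|X_t-X_t'|^2(X_{tj}-X_{tj}')^2\big]\Big\}.$$
The second entry of each minimum is at most $8b^2$. Hence $W_2(P,\hat P)\le4B_0$. □

### Proof of Lemma 1

*Proof.* By Rademacher's theorem, Fubini's theorem and dominated convergence, for almost every $\theta$ the vector $\nabla\Delta(\theta)$ is an average of $n$ independent centered vectors of norm at most $2G$. The Hilbert-space Hoeffding inequality [24] gives
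$$\mathbb P(|\nabla\Delta(\theta)|\ge r)\le2e^{-nr^2/(8G^2)}.$$
Integrating this tail, $\mathbb E\exp(n|\nabla\Delta(\theta)|^2/(24G^2))\le2$. If $\ell\in[0,1]$, then $\Delta(\theta)$ is sub-Gaussian with variance proxy $1/(4n)$, so $\mathbb Ee^{n\Delta(\theta)^2}\le\sqrt2$.

By Markov's inequality, the $Q_0$-integral of each of these exponentials exceeds $4/\delta$ with probability at most $\delta/2$. Outside these events, the Donsker–Varadhan and Jensen inequalities give the claims for all $\rho$. □

### Proof of Lemma 2

*Proof.* Translate coordinates so that $Q=N(0,\Sigma_Q)$. Write $K=K_{P,Q}$ and $\kappa=\kappa(Q)$. For $X\sim P$, put
$$Y_s=X+\sqrt sZ,\qquad \Phi_s=\big(\Sigma_Q(\Sigma_Q+sI)^{-1}\big)^{1/2},$$
and let $\rho_s$ be the law of $\Phi_sY_s$. The invertible contraction $\Phi_s$ maps $Q*N(0,sI)$ to $Q$. Consequently,
$$W_2(\rho_s,Q)\le W_2(P,Q),\qquad \kappa(\rho_s)=K(s)+\kappa. \tag{12}$$
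The equality is immediate for $Q=Q_0$. For $Q=\hat P$, it follows from (6), since $\hat\rho_s=Q$.

The function $\phi(s)=\Delta(\rho_s)$ is locally Lipschitz on $(0,\infty)$ and tends to $\Delta(P)$ as $s\downarrow0$. Let $p_s,q_s$ be the densities of the two smoothed laws. We have
$$\Phi_s'y=\tfrac12\Phi_s\nabla\log q_s(y),\qquad \mathbb E[Z/\sqrt s\mid Y_s]=-\nabla\log p_s(Y_s).$$
Since $\rho_s$ has a density, we may differentiate under the expectation:
$$\phi'(s)=-\tfrac12\mathbb E\big\langle\nabla\Delta(\Phi_sY_s),\ \Phi_s\nabla\log(p_s/q_s)(Y_s)\big\rangle .$$
De Bruijn's identity gives $K'(s)=-\frac12\mathbb E|\nabla\log(p_s/q_s)(Y_s)|^2$. By Cauchy–Schwarz, Lemma 1 and (12),
$$|\phi'(s)|\le G\sqrt{12/n}\,\sqrt{(K(s)+\kappa)(-K'(s))}. \tag{13}$$

Let $s_1=\inf\{s>0:K(s)\le\kappa\}$, which is finite by (3). For $s<s_1$, the last factor in (13) is at most $\sqrt{-(K^2)'(s)}$. For every $r>0$,
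$$\int_r^{2r}\sqrt{-(K^2)'(s)}\,ds\le\sqrt r\,K(r)\le\frac1{1-2^{-1/2}}\int_{\sqrt{r/2}}^{\sqrt r}K(\sigma^2)\,d\sigma .$$
Summing over $r=2^{-k}s_1$, $k\ge1$, we get
$$|\Delta(P)-\phi(s_1)|\le12GJ(P,Q)/\sqrt n. \tag{14}$$
This also holds trivially if $s_1=0$.

Now let $s>s_1$, and let $(\xi_0,\xi_1)$ be a $W_2$-optimal coupling of $Q$ and $\rho_s$. Put $\xi_r=(1-r)\xi_0+r\xi_1$. Relative entropy with respect to a Gaussian is convex along Wasserstein geodesics [11]. Hence the law of each $\xi_r$ has $\kappa(\cdot)\le2\kappa$, and in particular has a density. By Lemma 1 and (12),
$$|\phi(s)-\Delta(Q)|\le\int_0^1\mathbb E|\langle\nabla\Delta(\xi_r),\xi_1-\xi_0\rangle|\,dr\le G\sqrt{48\kappa/n}\;W_2(P,Q).$$
Let $s\downarrow s_1$ and add (14). □

### Proof of Lemma 3

*Proof.* Applying (6) to the smoothed laws gives $J(P,Q_0)=J(P,\hat P)+J(\hat P,Q_0)$. With $v=m-m_0$,
$$2K_{\hat P,Q_0}(s)=\operatorname{tr}\big((\Sigma_0+sI)^{-1}(\Sigma-\Sigma_0+vv^\top)\big)-\log\frac{\det(I+\Sigma/s)}{\det(I+\Sigma_0/s)}.$$
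Use (11) and $\int_0^\infty(\Sigma_0+\sigma^2I)^{-1}d\sigma=\frac\pi2\Sigma_0^{-1/2}$ to obtain
$$J(\hat P,Q_0)=\frac\pi4\Big(v^\top\Sigma_0^{-1/2}v+\operatorname{tr}\big(\Sigma_0^{-1/2}\Sigma-2\Sigma^{1/2}+\Sigma_0^{1/2}\big)\Big)=\frac\pi4\mathcal E.\qquad\square$$

### Proof of Theorem 1

*Proof.* Work on the event of Lemma 1, which does not depend on the algorithm. For (7), we may assume $\kappa(\hat P)<\infty$. Combine $|\Delta(\hat P)|\le\sqrt{\kappa(\hat P)/n}$ with Lemma 2 for $Q=\hat P$ and Proposition 1.

For (8), combine $|\Delta(Q_0)|\le\sqrt{\Lambda/n}$ with Lemma 2 for $Q=Q_0$. Proposition 1 and Lemma 3 give $J(P,Q_0)\le5A+\pi\mathcal E/4$ and $W_2(P,Q_0)\le4B+W_2(\hat P,Q_0)$. For independent noise, use $B_0$ in both arguments. □

### Proof of Lemma 4

*Proof.* Let $\xi$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Its first three moments are $0$, $1$ and $3/2$. Put $k=\lfloor\log_{4096}q\rfloor$. For $k<j\le2k$, define the frequencies and disjoint time windows
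$$\omega_j=4^{-j},\qquad T_j=\{t:16^j\le q-t<2\cdot16^j\}.$$
Let $M=M^+$ have increments $\varepsilon_t\xi_t$. Here $\xi_t$ is a fresh copy of $\xi$, independent of the sign $\varepsilon_t$ and of the past. Given the past, $\varepsilon_t$ has mean $h_t=-\cos(\omega_jM_{t-1})$ for $t\in T_j$, and $h_t=0$ outside the windows.

For $0<\omega\le1$, the conditional characteristic function of an increment is $e^{-\omega^2/2}-\mathrm i\omega^3h_t/4+O(\omega^4)$. Since $\sum_{r\ge0}e^{-r\omega^2/2}=O(\omega^{-2})$, iteration gives
$$\mathbb Ee^{\mathrm i\omega M_t}=e^{-t\omega^2/2}-\frac{\mathrm i\omega^3}4\sum_{r\le t}e^{-(t-r)\omega^2/2}\,\mathbb E[h_re^{\mathrm i\omega M_{r-1}}]+O(\omega^2). \tag{15}$$
In particular, $|\mathbb Ee^{\mathrm i\omega M_t}|\le e^{-t\omega^2/2}+C\omega$.

Every $t$ in a window satisfies $t-1\ge q/2$. Every nonzero $|\omega_i\pm\omega_j|$ lies in $[16^{-k},4^{-k}]$. For such $t$, it follows that
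$$\mathbb E[\cos(\omega_iM_{t-1})\cos(\omega_jM_{t-1})]=\tfrac12\mathbf 1_{i=j}+O(4^{-k}).$$
Take imaginary parts in (15) with $t=q$ and $\omega=\omega_j$. The window $T_j$ contributes $\omega_j^{-2}$ terms, each with weight at least $1/e$. Therefore
$$\mathbb E\sin(\omega_jM_q)/\omega_j\ge1/(8e)-O(4^{-k}).$$
For large $q$, the function $f(x)=\sum_j\sin(\omega_jx)/\omega_j$ thus satisfies $\mathbb Ef(M_q)\ge ck$. For $Y\sim N(0,q)$ we have $\mathbb Ef(Y)=0$.

The function $f$ has period $2\pi16^k$. A signed sum of four of the frequencies vanishes only by pairwise cancellation, so the mean of $(f')^4$ over a period is at most $Ck^2$. Let $f^*(y)=\sup_{x\ne y}|f(x)-f(y)|/|x-y|$. Since $\sqrt q\ge16^k$, the law of $Y$ modulo the period has density at most $C$ with respect to the uniform law. The Hardy–Littlewood maximal inequality gives $\|f^*(Y)\|_4\le C\sqrt k$.

Couple $M_q$ and $Y$ monotonically, which is optimal for both $W_1$ and $W_2$. By Hölder's inequality,
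$$ck\le C\sqrt k\,\|M_q-Y\|_{4/3}\le C\sqrt k\,\big(W_1(M_q,Y)\,W_2(M_q,Y)\big)^{1/2}.$$
Proposition 1(3) gives $W_2(M_q,Y)\le C\sqrt k$. Hence $W_1(M_q,Y)\ge c\sqrt k$.

Let $M^-$ be simple random walk. The independent case of Proposition 1(3) gives $W_1(M_q^-,Y)\le4$. For $q_0$ large enough, the triangle inequality and Kantorovich duality provide $f_q$. □

### Proof of Theorem 2

*Proof.* **(1) Upper bounds.** Apply Lemma 2 and Proposition 1 with $Q_0=\hat P=N(0,\Sigma)$. For every $\delta$, with probability at least $1-\delta$,
$$|\Delta(P)-\Delta(Q_0)|\le G\big(60A+28B\sqrt{\log(4/\delta)}\big)/\sqrt n .$$
Integrate this tail and use $\mathbb E_S\Delta(Q_0)=0$. For independent noise, replace $B$ by $B_0\le A$.

**(2) Scheduling the noise.** Take $H_S=0$, $\theta_0=\bar u_t=0$, $\alpha_t=1$ and $U=b$. Then (1) realizes every martingale started at zero with increments bounded by $b$. Assume that $\Sigma$ is diagonal with nonincreasing entries, and put
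$$c_j=\min\{b,\sqrt{\lambda_j}\},\qquad q_j=\lceil4\lambda_j/b^2\rceil,\qquad a_j=\sqrt{\lambda_j/q_j}.$$
Then $c_j/3\le a_j\le b/2$. Given $S$, the coordinates will be independent. Coordinate $j$ will be $a_j$ times a $q_j$-step martingale with increments bounded by $2$ and conditional variances $1$. The total predictable covariance is therefore $\Sigma$.

Run the coordinates with $q_j\ge2$ one after another. Each takes at most $8\lambda_j/b^2$ steps. Divide the other coordinates into groups of weight $\sum4\lambda_j\le b^2$, and move each group in one step. By merging groups, we can ensure that at most one has weight below $b^2/2$. Thus $T\le1+8\operatorname{tr}\Sigma/b^2$.

**(3) Independent noise.** For $w\in\{\pm1\}^p$, let $P_w$ be the law with coordinates
$$a_j(w_j\xi_{j1}+\xi_{j2}+\dots+\xi_{jq_j}),$$
where the $\xi_{jt}$ are independent copies of the variable $\xi$ from the proof of Lemma 4. Since $\xi\equiv-1/2\pmod{5/2}$, the possible values of coordinate $j$ for $w_j=1$ and for $w_j=-1$ are at least $a_j$ apart.

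For integers $0\le k\le\log_2p$, let $I_k=\{j:2^{k-1}<j\le2^k\}$ and $r_k=2^{k/2}c_{2^k}$. Monotonicity of $c_j$ gives $A\le\sum_k2^{k/2}r_k$. Among the indices whose $r_k$ lie in the same interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, retain only the largest index. Call the retained set $\mathcal K$. Summing geometric series gives
$$A\le7\sum_{k\in\mathcal K}2^{k/2}r_k,\qquad\sum_{k\in\mathcal J}r_k\le4\max_{k\in\mathcal J}r_k\quad(\emptyset\ne\mathcal J\subseteq\mathcal K). \tag{16}$$

For $k\in\mathcal K$, the Gilbert–Varshamov bound supplies a code $\mathcal C_k\subseteq\{\pm1\}^{I_k}$ with at least $e^{|I_k|/8}$ words and pairwise Hamming distances at least $|I_k|/4$. Allow only those $w$ whose restriction $w^{(k)}$ to $I_k$ lies in $\mathcal C_k$ for each $k\in\mathcal K$, and whose other entries equal $1$. If two allowed words differ on $I_k$, the supports of their laws are at least $r_k/9$ apart.

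Let a data point be an array of independent uniform signs $z=(z_{k,v})_{k\in\mathcal K,\,v\in\mathcal C_k}$. For $\theta\in\operatorname{supp}P_w$, define
$$\ell(\theta,z)=\frac G{72}\sum_{k\in\mathcal K}r_kz_{k,w^{(k)}}.$$
By (16) and the separation of the supports, this function is $G$-Lipschitz on their union. Extend it to $\mathbb R^p$ with the same Lipschitz constant. Its population risk vanishes on every support.

Given $S$, choose each $w^{(k)}$ to minimize the sample mean of $z_{k,v}$ over $v\in\mathcal C_k$. By the standard binomial lower tail bound, the expected maximum of $h\ge2$ independent averages of $n$ uniform signs is at least $c\min\{1,\sqrt{(\log h)/n}\}$. Since $2^k\le p\le n$,
$$\mathbb E_S\Delta(P)\ge\frac{cG}{\sqrt n}\sum_{k\in\mathcal K}2^{k/2}r_k\ge\frac{cGA}{\sqrt n}.$$

**(4) Regular noise.** Let $\mathcal J=\{j:q_j\ge q_0\}$ and $h=\sum_{j\in\mathcal J}\log q_j$. For $j\in\mathcal J$ we have $1+\lambda_j/b^2\le q_j$. For the other indices, $b^2\log(1+\lambda_j/b^2)\le\lambda_j\le q_0c_j^2$. Thus $B\le b\sqrt h+\sqrt{q_0}A$. In view of part (3), it suffices to obtain an error $cGb\sqrt{h/n}$ when $h>0$.

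Let $P^\pm$ use the martingales $M^\pm$ of Lemma 4 in the coordinates $j\in\mathcal J$, and simple random walks elsewhere. By Cauchy–Schwarz, the function
$$F(\theta)=h^{-1/2}\sum_{j\in\mathcal J}\sqrt{\log q_j}\;a_jf_{q_j}(\theta_j/a_j)$$
is 1-Lipschitz. Since $a_j\ge b/3$ on $\mathcal J$, we have $\int F\,d(P^+-P^-)\ge cb\sqrt h$.

Let $z$ be a uniform sign and $\ell(\theta,z)=GzF(\theta)$. Use $P^+$ when the sample mean $\bar z$ is negative, and $P^-$ otherwise. Then
$$\mathbb E_S\Delta(P)=\frac G2\,\mathbb E|\bar z|\int F\,d(P^+-P^-)\ge cGb\sqrt{h/n}.\qquad\square$$

### Proof of Corollary 1

*Proof.* The upper bounds follow from (9) and part (1) of the preceding proof, after a translation. If $\Sigma$ is singular, apply that argument on the fixed affine space $m+\operatorname{range}\Sigma$, which supports $P$ for every $S$.

For the lower bounds, put $b=\alpha U$. Apply Theorem 2 with increment bound $b/4$ and
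$$\Sigma=\frac{(N-1)b^2}{128p}I .$$
This gives the stated orders, with increments $X_t$ over $T\le N$ steps. To realize them, set $H_S=\mu I$, $\theta_0=\theta_S^*=\bar u_t=0$, and
$$u_t=-\alpha^{-1}(1-1/N)^{-(T-t)}X_t .$$
Since $(1-1/N)^N\ge1/4$, we have $|u_t|\le U$.

Finally, $|\theta_T|\le Nb/4=U/(4\mu)$. If $GU\le2\mu$, replace the loss by $\frac12+\ell(\theta,z)-\ell(0,z)$, clipped to $[0,1]$. The clipping has no effect on the support of $P$. Since $\mathbb E_S\Delta(0)=0$ for the original loss, the expected error is unchanged. □

### Proof of Proposition 2

*Proof.* We may assume $\kappa(\hat P)<\infty$. Write $W=W_2(P,\hat P)$. Integrating (3) over $\sigma\ge r$ and (5) over $\sigma<r$ gives $J(P,\hat P)\le W^2/r+pr$ for every $r>0$. Hence $J(P,\hat P)\le2\sqrt p\,W$, and Lemma 2 yields
$$|\Delta(P)-\Delta(\hat P)|\le25GW\sqrt{(p+\kappa(\hat P))/n}. \tag{17}$$

Put $b=\alpha U$, $N=1/(\alpha\mu)$, $y_t=\theta_t-\theta_S^*$ and $v_t=y_t-\alpha\nabla F_S(\theta_t)$. Then $|v_t|\le(1-1/N)|y_t|$. Expanding the fourth power gives
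$$\mathbb E[|y_{t+1}|^4\mid y_t]\le|v_t|^4+8b^2|v_t|^2+3b^4\le(|v_t|^2+4b^2)^2 .$$
Minkowski's inequality and induction give $(\mathbb E|y_t|^4)^{1/2}\le4b^2N$ for all $t$.

Let $H=\nabla^2F_S(\theta_S^*)$, $x_0=y_0$, and $x_t=(I-\alpha H)x_{t-1}-\alpha u(\theta_S^*,\zeta_t)$. This is a $\mathcal U$-SGD with independent noise. Moreover,
$$y_T-x_T=-\alpha\sum_{t=1}^T(I-\alpha H)^{T-t}(r_t+\eta_t),$$
where $|r_t|\le L_H|y_{t-1}|^2/2$ and $\eta_t=u(\theta_{t-1},\zeta_t)-u(\theta_S^*,\zeta_t)$. The $\eta_t$ are martingale differences with $\mathbb E|\eta_t|^2\le4L_u^2b^2N$. Using Minkowski's inequality for the $r_t$ and orthogonality for the $\eta_t$,
$$\|y_T-x_T\|_2\le\varepsilon:=2b\big(L_HU/\mu^2+L_u/\mu\big).$$

Let $P'$ be the law of $\theta_S^*+x_T$. Gelbrich's inequality [25] states that $W_2(\hat P,\hat P')\le W_2(P,P')$, and the latter is at most $\varepsilon$. Proposition 1(3) then gives $W\le2\varepsilon+4b\sqrt p$. Substitute this in (17). □
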